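\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\blambda}{\boldsymbol{\Lambda}}
\newcommand{\bL}{\boldsymbol{\mathcal L}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bT}{\mathsf{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\newcommand{\qedsymb}{\hfill\ensuremath{\blacksquare}}
\allowdisplaybreaks

\title{How Many Informed Agents Does\\ Social Graph Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One agent with informative data can lead a social network to the truth. By contrast, the known guarantee for online learning of the graph from public beliefs is polynomial only if order $n/\log n$ of the $n$ agents are informed. We show that far fewer are needed. We work in the adaptive social learning model, with a fixed graph and hypothesis and a small random perturbation of the self-weights. First, every strongly connected network with link weights bounded below by a constant can be learned from a number of rounds polynomial in $n$ and $e^D$, where $D$ is the largest distance from an agent to the informed set. One informed agent therefore suffices when the diameter is logarithmic. Under observation noise, exponential dependence on $D$ is unavoidable. Second, suppose that each agent averages $d$ randomly chosen agents, where $d\to\infty$ and $d\le n^{1/1000}$. The critical number of informed agents is then $m^\star=d\log d/\log n$. Polynomially many rounds suffice with $50m^\star$ informed agents, while with $o(m^\star)$ no method succeeds from polynomially many noisy rounds. The estimator needs neither the likelihoods nor the identity of the informed agents. It runs in polynomial time when the degree is bounded.
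\end{abstract}

\section{Introduction}
Signals that evolve over a graph carry information about its links, and many methods use them to infer the topology. Finite-sample guarantees typically assume that fresh randomness enters at every node~\cite{bento,matta}. This assumption is hard to defend in a social network, where a few members have first-hand evidence and the rest only process what they hear.

Weak excitation is a recognized obstacle. A network driven at few nodes can have an exponentially ill-conditioned Gramian~\cite{pasqualetti}. Identifying an under-excited linear system can take exponentially many samples, and the general upper bound in~\cite{tsiamis} is exponential in the controllability index, which is at least $n/m$ for $n$ nodes and $m$ inputs. Structural controllability~\cite{lin} and sparse identifiability results~\cite{hayden} give uniqueness from exact data but do not bound the sample complexity. Closest in spirit to this work is~\cite{wai}, which recovers sparse trust matrices from steady-state opinions when the ordinary agents are attached directly, and at random, to stubborn agents. Random regular graphs can also be reconstructed efficiently from distance queries, using polylogarithmically many landmarks~\cite{mathieu}.

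For adaptive social learning~\cite{bordignon}, the inverse problem was posed by Shumovskaia, Ntemos, Vlaski and Sayed~\cite{source} and developed in~\cite{explain,influencers}. The assumptions of~\cite{source} allow a single informed agent. However, the convergence rate of its Online Graph Learning (OGL) algorithm is proportional to the smallest eigenvalue of the second-moment matrix of the log-belief ratios. With $m$ informed agents, this eigenvalue is exponentially small in $n/m$ (Lemma~\ref{lem:barrier}).

In this work, we ask how many informed agents make the graph learnable from polynomially many rounds. Each agent has few neighbors, so only sparse combinations of beliefs need to fluctuate. We prove that they do, once the self-weights are slightly perturbed as in smoothed analysis~\cite{spielman}. For strongly connected networks with link weights bounded below, the exponent $n/m$ is replaced by the distance to the informed agents. For random networks of growing degree $d\le n^{1/1000}$ observed in noise, we find the threshold up to a constant factor:
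\begin{equation}
m^\star=\frac{d}{\log_d n},
\end{equation}
that is, the degree divided by the typical distance between agents. To our knowledge, neither result was previously available.

Section~\ref{sec:model} gives the model and Section~\ref{sec:inverse} the estimator. Section~\ref{sec:arbitrary} treats arbitrary graphs, and Section~\ref{sec:random} establishes the threshold for random graphs.

\section{Social Learning Model}\label{sec:model}
Let $\cN=\{1,\dots,n\}$ be the agents and $\Theta=\{\theta_0,\dots,\theta_h\}$ the hypotheses. At each time $i\ge1$, agent $k$ receives a private signal $\bm\zeta_{k,i}\sim L_k(\cdot|\theta^\star)$, independently over agents and time. The true hypothesis $\theta^\star$ is fixed. Starting from uniform beliefs, the agents follow the rule of~\cite{bordignon,source}:
\begin{align}
\bm\psi_{k,i}(\theta)&\propto L_k^\delta(\bm\zeta_{k,i}|\theta)\,\bm\mu_{k,i-1}^{1-\delta}(\theta),\label{eq:adapt}\\
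\bm\mu_{k,i}(\theta)&\propto\prod_{\ell\in\cN}\bm\psi_{\ell,i}^{a_{\ell k}}(\theta).\label{eq:combine}
\end{align}
Here $\delta\in(0,1/2]$, and $A_\star=[a_{\ell k}]$ is left-stochastic. We write $P=A_\star^\bT$. The \emph{graph} is the set of pairs $k\neq\ell$ with $P_{k\ell}>0$. A walk steps from an agent to one she listens to, and $\dist(k,\ell)$ is the length of a shortest walk from $k$ to $\ell$.

Define the $n\times h$ matrices
\begin{equation*}
[\blambda_i]_{kj}=\log\frac{\bm\psi_{k,i}(\theta_0)}{\bm\psi_{k,i}(\theta_j)},\quad
[\bL_i]_{kj}=\log\frac{L_k(\bm\zeta_{k,i}|\theta_0)}{L_k(\bm\zeta_{k,i}|\theta_j)}.
\end{equation*}

\begin{Asm}{\bf(Informed agents).}\label{asm:informed}
All log-likelihood ratios are bounded by $b$ in absolute value. There is a set $\cI$ of $m\ge1$ agents with $\sum_j{\rm Var}[\bL_i]_{kj}\ge\nu>0$ for $k\in\cI$. The likelihoods of the other agents do not depend on $\theta$.\qedsymb
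\end{Asm}

Some variation among the agents is indispensable. Two uninformed agents with identical rows in $P$ always hold the same belief, so no observer can tell which of them a third agent follows. We exclude such coincidences by giving each agent a small random inertia.

\begin{Asm}{\bf(Perturbed self-weights).}\label{asm:weights}
There is a row-stochastic nominal matrix $W$, whose nonzero entries are at least $1/d$ for an integer $d\ge2$, such that
\begin{equation}\label{eq:P}
P=\diag(u)+(I-\diag(u))W.
\end{equation}
The inertias $u_k$ are uniform on $[0,\rho]$, with $0<\rho\le1/2$. They are drawn once, independently of each other and of everything else.\qedsymb
\end{Asm}

The perturbation does not change the graph. Every row of $P$ has at most $d+1$ nonzero entries, and every link has weight at least $1/(2d)$. An agent may have any number of followers.

\section{Inverse Modeling Problem}\label{sec:inverse}
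\subsection{Problem Statement}
The observer records
\begin{equation}
\bY_i=\blambda_i+\bm\Xi_i,\qquad i=1,\dots,N,
\end{equation}
where the entries of the $\bm\Xi_i$ are independent centered Gaussian variables of variance $\sigma^2\ge0$, independent of the network. The case $\sigma=0$ is the observation model of~\cite{source}. The observer knows $\delta$, $\sigma$ and $d$, and seeks the graph and $A_\star$.

Assumptions~\ref{asm:informed} and~\ref{asm:weights} hold throughout. The parameters $\delta,b,\nu,\sigma,h$ are fixed, and $c,C$ denote positive constants that depend only on them. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The standard basis vectors are $e_k$.

\subsection{Covariance of the Belief Ratios}
As in~\cite{source}, equations \eqref{eq:adapt}--\eqref{eq:combine} give $\blambda_i=(1-\delta)P\blambda_{i-1}+\delta\bL_i$ with $\blambda_0=0$. Hence
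\begin{equation}\label{eq:series}
\blambda_i=\delta\sum_{t=0}^{i-1}(1-\delta)^tP^t\bL_{i-t}.
\end{equation}
The covariance $\Gamma=\lim_i\bE(\blambda_i-\bE\blambda_i)(\blambda_i-\bE\blambda_i)^\bT$, computed for fixed $P$, therefore satisfies
\begin{equation}\label{eq:gram}
v^\bT\Gamma v\ge\nu\delta^2\sum_{o\in\cI}\sum_{t\ge0}(1-\delta)^{2t}(v^\bT P^te_o)^2 .
\end{equation}
The following standard dimension count (cf.~\cite{pasqualetti,tsiamis}) shows where the difficulty lies.

\begin{Lem}[\bf Ill-conditioning]\label{lem:barrier}
For every $P$ and every $i$,
\begin{equation*}
\lambda_{\min}(\bE\blambda_i\blambda_i^\bT)\le hnb^2(1-\delta)^{2\lfloor(n-1)/m\rfloor}.
\end{equation*}
\end{Lem}
\begin{proof}
Let $t_0=\lfloor(n-1)/m\rfloor$. Some unit vector $v$ is orthogonal to the $mt_0<n$ vectors $P^te_o$ with $o\in\cI$ and $t<t_0$. By \eqref{eq:series}, the entries of $v^\bT\blambda_i$ are at most $\sqrt n\,b(1-\delta)^{t_0}$ in absolute value.
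\end{proof}

The OGL rate in \cite[Theorem~1]{source} is thus inverse-polynomial only if $m=\Omega(n/\log n)$. We work instead with the sparse eigenvalue
\begin{equation}
\gamma=\min\{v^\bT\Gamma v:\ \|v\|_2=1,\ \|v\|_0\le r\},\quad r=2d+2,
\end{equation}
where $\|v\|_0$ counts the nonzero entries of $v$.

\subsection{Algorithm Development}
Let $\bar\bY=\frac1N\sum_{i=1}^N\bY_i$ and $\bY_0=0$. The observer maintains the running averages
\begin{align*}
\widehat R_0&=\frac1N\sum_{i=1}^N\bY_i\bY_i^\bT-\bar\bY\bar\bY^\bT-h\sigma^2I,\\
\widehat R_1&=\frac1N\sum_{i=1}^N\bY_{i-1}\bY_i^\bT-\bar\bY\bar\bY^\bT,
\end{align*}
and estimates column $k$ of $A_\star$ by
\begin{equation}\label{eq:est}
\widehat a_k\in\arg\min_w\|\widehat R_1e_k-(1-\delta)\widehat R_0w\|_\infty .
\end{equation}
The minimum is over probability vectors with $\|w\|_0\le d+1$. A link is declared wherever an off-diagonal estimate exceeds $1/(4d)$. Enumerating the supports reduces the computation to at most $n^{d+2}$ linear programs.

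\begin{Lem}[\bf Estimation error]\label{lem:est}
Fix $P$ with $\gamma>0$, and let $0<\epsilon<1/(4d)$. If $N\ge Cn^4/(\eta^2\gamma^2\epsilon^4)$, then with probability at least $1-\eta$ the graph is recovered exactly and $\|\widehat a_k-A_\star e_k\|_2\le\epsilon$ for all $k$.
\end{Lem}
\begin{proof}
Since $P$ is stochastic, the entries of $\blambda_i$ are bounded by $b$, and truncating \eqref{eq:series} after $t$ terms changes them by at most $b(1-\delta)^t$. In each entry of the three sample averages, the means of the summands therefore converge geometrically, and summands $t$ steps apart have covariance at most $C(1-\delta)^t$ in absolute value. It follows that every entry of $\widehat R_0-\Gamma$ and of $\widehat R_1-(1-\delta)\Gamma A_\star$ has mean absolute value at most $C/\sqrt N$. By Markov's inequality, with probability at least $1-\eta$ all these entries are bounded by $\Delta=Cn^2/(\eta\sqrt N)$.

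On this event the objective in \eqref{eq:est} is within $2\Delta$ of $(1-\delta)\|\Gamma(w-A_\star e_k)\|_\infty$ for every feasible $w$. The true column is feasible, so $v=\widehat a_k-A_\star e_k$ satisfies $\|\Gamma v\|_\infty\le8\Delta$. Since $\|v\|_1\le2$ and $\|v\|_0\le r$, we get $\gamma\|v\|_2^2\le16\Delta$. This proves the bound on the weights. Exact recovery follows because links have weight at least $1/(2d)$.
\end{proof}

\section{Learning Arbitrary Graphs}\label{sec:arbitrary}
To bound $\gamma$, we evaluate the responses of $r$ agents at $r$ frequencies. The resulting determinant is a rational function of their inertias, and its degree does not depend on $n$. It is enough to find one point where the numerator is not too small, even if that point is not an admissible choice of inertias. We construct a point at which each agent resonates at her own frequency. The use of a fixed point is borrowed from inverse eigenvalue problems~\cite{hadeler}.

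\begin{Lem}[\bf Simultaneous resonance]\label{lem:res}
For $i=1,\dots,r$, let $Q_i$ be an $r\times r$ substochastic matrix and $g_i$ a nonnegative vector such that
\begin{equation*}
\|(I-Q_i)^{-1}\|_\infty\le M,\qquad (I-Q_i)^{-1}g_i\ge\beta\one>0 .
\end{equation*}
Put $\chi=(10M2^rr!)^{-1}$, $R=4rM/\chi$, and
\begin{align*}
K_i(\tau)&=R^i\diag(\tau)+I-Q_i,\\
F(\tau)&=\det\big[\adj(K_1)g_1,\dots,\adj(K_r)g_r\big].
\end{align*}
Then some $\tau^*\in[-1,0]^r$ satisfies
\begin{equation*}
|F(\tau^*)|\ge\tfrac12\big(\beta(2M)^{-r-1}\big)^r .
\end{equation*}
\end{Lem}
\begin{proof}
\emph{Step 1: ordering.} Fix $i$ and write $Q=Q_i$, $g=g_i$. For a partition of the coordinates into $J\ne\emptyset$ and $B$, let $G=(I-Q_{BB})^{-1}$ and
\begin{equation}\label{eq:schur}
\tilde Q=Q_{JJ}+Q_{JB}GQ_{BJ},\qquad \tilde g=g_J+Q_{JB}Gg_B .
\end{equation}
View $Q$ as a Markov chain with killing. Then $\tilde Q$ is the chain watched on $J$, and $GQ_{BJ}$ gives the entrance probabilities into $J$, so both are substochastic. Also $\|G\|_\infty\le M$. Block inversion gives
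\begin{align*}
(I-\tilde Q)^{-1}&=[(I-Q)^{-1}]_{JJ},\\
(I-\tilde Q)^{-1}\tilde g&=[(I-Q)^{-1}g]_J .
\end{align*}
Hence $1-\tilde Q_{jj}\ge1/M$ for all $j\in J$, and $\max_j\tilde g_j\ge\beta/M$.

We relabel the coordinates, which only permutes the variables of $F$ and possibly changes its sign. For $i=r,\dots,1$ in turn, let $B$ consist of the coordinates already labeled $i+1,\dots,r$, and give the label $i$ to a coordinate that maximizes the vector $\tilde g$ formed from $(Q_i,g_i)$. From now on, for each $i$, we take $B=\{j>i\}$, $O=\{j<i\}$ and $J=O\cup\{i\}$. Empty blocks are omitted.

\emph{Step 2: elimination.} Let $\tau_j=-y_jR^{-j}$ with $y\in[1/(2M),2]^r$, so that
\begin{equation*}
K_i=I-Q-E,\qquad E=\diag(y_jR^{i-j}).
\end{equation*}
By the strong Markov property, $G_{jk}G_{k\ell}\le G_{kk}G_{j\ell}$. The entries of $E_{BB}$ are at most $2/R$, so entrywise
\begin{equation*}
GE_{BB}G\le(2rM/R)\,G=(\chi/2)\,G.
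\end{equation*}
The Neumann series then shows that $\hat G=(I-Q_{BB}-E_{BB})^{-1}$ satisfies $G\le\hat G\le(1+\chi)G$. Define $\hat Q$ and $\hat g$ by \eqref{eq:schur} with $\hat G$ in place of $G$. Then
\begin{equation*}
\tilde Q\le\hat Q\le(1+\chi)\tilde Q,\qquad \tilde g\le\hat g\le(1+\chi)\tilde g.
\end{equation*}

Next let $Z=I-\hat Q_{OO}-E_{OO}$. The diagonal entries of $E_{OO}$ are at least $R/(2M)\ge2/\chi$, and $\|I-\hat Q_{OO}\|_\infty\le3$. Thus $\|Z^{-1}\|_\infty\le\chi$. Eliminating first $B$ and then $O$ from $K_ix=g$ leaves the scalar equation $(\kappa_i-y_i)x_i=z_i$, where
\begin{align*}
\kappa_i&=1-\hat Q_{ii}-\hat Q_{iO}Z^{-1}\hat Q_{Oi},\\
z_i&=\hat g_i+\hat Q_{iO}Z^{-1}\hat g_O .
\end{align*}
We have $|\kappa_i-(1-\tilde Q_{ii})|\le5\chi$, so $\kappa_i\in[1/(2M),2]$. Since coordinate $i$ maximizes $\tilde g$, we also have $z_i\ge(1-4\chi)\tilde g_i\ge\beta/(2M)$.

Back-substitution gives $x=x^0+x_i\phi^i$, where
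\begin{equation*}
\phi^i_O=Z^{-1}\hat Q_{Oi},\qquad\phi^i_i=1,\qquad\phi^i_B=\hat GQ_{BJ}\phi^i_J .
\end{equation*}
None of $\kappa_i,z_i,x^0,\phi^i$ depends on $y_i$. Moreover, $\det K_i=p_i(\kappa_i-y_i)$ with $p_i=\det Z/\det\hat G$, and $|p_i|\ge(2M)^{-r}$. Therefore
\begin{equation}\label{eq:adj}
\adj(K_i)g=p_i\big[(\kappa_i-y_i)x^0+z_i\phi^i\big],
\end{equation}
and by continuity this also holds at $y_i=\kappa_i$.

\emph{Step 3: resonance.} The map $y\mapsto(\kappa_1,\dots,\kappa_r)$ sends $[1/(2M),2]^r$ continuously into itself. By Brouwer's theorem it has a fixed point, which defines $\tau^*$. By \eqref{eq:adj},
\begin{equation*}
F(\tau^*)=\det[\phi^1,\dots,\phi^r]\prod_ip_iz_i .
\end{equation*}
The matrix $[\phi^1,\dots,\phi^r]$ has unit diagonal. Its entries are bounded in absolute value by $2\chi$ above the diagonal and by $2$ below it. Every permutation other than the identity uses an entry above the diagonal, so the determinant is at least $1-r!\,2^r\chi\ge1/2$.
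\end{proof}

Let $D=\max_k\min_{o\in\cI}\dist(k,o)$. It is at most the diameter of the graph, even when $m=1$.

\begin{Thm}[\bf One informed agent suffices on graphs of small diameter]\label{thm:any}
Let $W$ be any strongly connected nominal matrix with $n>2d+2$, and let $\cI$ be any nonempty set.

(a) There are absolute constants $C_0,C_1$ such that, for every $\eta\in(0,1)$, with probability at least $1-\eta$ over the inertias,
\begin{equation}\label{eq:gamma}
\gamma\ge c\Big(\frac{\rho\eta}{n\,d^{D}}\Big)^{C_0d^4}.
\end{equation}
Consequently, for $0<\epsilon<1/(4d)$, the estimator \eqref{eq:est} recovers the graph, and every column of $A_\star$ within $\epsilon$, with probability at least $1-2\eta$ once
\begin{equation*}
N\ge C\epsilon^{-4}\big(n\,d^D/(\rho\eta)\big)^{C_1d^4}.
\end{equation*}

(b) Let $\sigma>0$ and $D\ge2$. There is a nominal matrix $W'$, with one additional link and nonzero entries at least $1/(2d)$, such that any method that returns the correct graph with probability $3/4$ under both $W$ and $W'$ needs
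\begin{equation*}
N\ge c\,n^{-1}(1-\delta)^{-2D}.
\end{equation*}
\end{Thm}
\begin{proof}
(a) \emph{Step 1: frequency responses.} Let $\tau_k=1/(1-u_k)$. These variables are independent, lie in $[1,2]$, and have density at most $1/\rho$. For $\omega\ge3$ put
\begin{equation*}
K=\omega\diag(\tau)+I-W,\qquad x(\omega)=K^{-1}s,
\end{equation*}
where $s$ is the indicator vector of $\cI$. By \eqref{eq:P}, $(1+\omega)I-P=(I-\diag(u))K$, so
\begin{equation*}
x(\omega)=\sum_{o\in\cI}(1-u_o)\sum_{t\ge0}(1+\omega)^{-t-1}P^te_o .
\end{equation*}
Its entries lie in $[0,1]$. Since $(1+\omega)(1-\delta)\ge2$, the Cauchy--Schwarz inequality and \eqref{eq:gram} give
\begin{equation}\label{eq:cs}
|v^\bT x(\omega)|^2\le\frac{2n}{\nu\delta^2}\,v^\bT\Gamma v .
\end{equation}
Also $(1+\omega\tau_k)x_k=s_k+\sum_\ell W_{k\ell}x_\ell$. Following a shortest walk to $\cI$ yields
\begin{equation}\label{eq:reach}
x_k(\omega)\ge(3d\omega)^{-D-1}\quad\text{for all }k.
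\end{equation}

\emph{Step 2: reduction to $r$ agents.} Fix $S\subset\cN$ with $|S|=r$, let $U=\cN\setminus S\neq\emptyset$, and condition on $\tau_U$. The block $K_{UU}$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries, so its inverse is nonnegative. Eliminating $U$ gives $(\omega\diag(\tau_S)+I-Q)x_S=g$, where
\begin{align*}
Q&=W_{SS}+W_{SU}K_{UU}^{-1}W_{US},\\
g&=s_S+W_{SU}K_{UU}^{-1}s_U
\end{align*}
are nonnegative and do not depend on $\tau_S$.

From $K_{UU}\one=\omega\tau_U+W_{US}\one\ge2W_{US}\one$ we obtain $Q\one\le\one-\frac12W_{SU}\one$. By strong connectivity, every member of $S$ has a walk of length at most $r$ into $U$. Since $Q\ge W_{SS}$, the chain $Q$ is killed within $r$ steps with probability at least $d^{-r}/2$. Hence
\begin{equation*}
\|(I-Q)^{-1}\|_\infty\le M:=2rd^r .
\end{equation*}
Furthermore $(I-Q)x_S\le g$, so $(I-Q)^{-1}g\ge x_S$.

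Take $R$ as in Lemma~\ref{lem:res} and $\omega_i=R^i$. By \eqref{eq:reach}, that lemma applies to the pairs $(Q,g)$ at these frequencies, with $\beta=(3dR^r)^{-D-1}$. As $\log R=O(d\log d)$, it provides a point $\tau^*$, depending only on $\tau_U$, with
\begin{equation}\label{eq:Fstar}
|F(\tau^*)|\ge\exp\big(-O(d^3(D+1)\log d)\big).
\end{equation}

\emph{Step 3: from $\tau^*$ to the true inertias.} The polynomial $F$ has degree at most $r$ in each variable. Replace the coordinates of $\tau^*$ by those of $\tau_S$, one at a time, and let $\xi\in(0,1)$. At each replacement, except with probability $2r\xi/\rho$, the new coordinate is at distance at least $\xi$ from all complex roots of the current univariate polynomial. The coordinate moves by at most $3$, so its distance to each root is then at least $\xi/4$ times the previous distance. Thus
\begin{equation}\label{eq:anti}
|F(\tau_S)|\ge(\xi/4)^{r^2}|F(\tau^*)|
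\end{equation}
except with probability $2r^2\xi/\rho$. With $\xi=\rho\eta/(2r^2n^r)$, this holds for all $S$ simultaneously with probability at least $1-\eta$.

The matrix $X_S=[x_S(\omega_1),\dots,x_S(\omega_r)]$ has determinant $F(\tau_S)/\prod_i\det K_i(\tau_S)$. We have $|\det K_i(\tau_S)|\le(4R^r)^r$ and $\|X_S\|\le r$. By \eqref{eq:Fstar}--\eqref{eq:anti}, the smallest singular value of $X_S$ is at least
\begin{equation*}
r^{-r}(4R^r)^{-r^2}|F(\tau_S)|\ge\big(\rho\eta/(nd^D)\big)^{O(d^4)} .
\end{equation*}
Summing \eqref{eq:cs} over $\omega_1,\dots,\omega_r$ for $v$ supported on $S$ proves \eqref{eq:gamma}. Lemma~\ref{lem:est} gives the bound on $N$.

(b) Choose $k$ at distance $D$ from $\cI$ and $j$ at distance $D-2$. Then $W_{kj}=0$. Obtain $W'$ by averaging row $k$ of $W$ with $e_j^\bT$, and run both networks with the same inertias and signals. Row $k$ of $P'-P$ has $\ell_1$ norm at most one, and the other rows vanish. This row is supported on agents at distance at least $D-2$ from $\cI$, whose entries in $\blambda_i$ are bounded by $b(1-\delta)^{D-2}$ by \eqref{eq:series}. Since
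\begin{equation*}
\frac{\blambda_i'-\blambda_i}{1-\delta}=P'(\blambda'_{i-1}-\blambda_{i-1})+(P'-P)\blambda_{i-1},
\end{equation*}
the entries of $\blambda_i'-\blambda_i$ are bounded by $b(1-\delta)^{D-1}/\delta$. Given the inertias and signals, the two observation laws are Gaussian with KL-divergence at most $CnN(1-\delta)^{2D}$. By convexity, the same bound holds unconditionally. A successful method forces their total variation distance to be at least $1/2$, and Pinsker's inequality completes the proof.
\end{proof}

Suppose that $d$ is bounded and $\rho$ is at least an inverse power of $n$. Then the number of rounds and the running time are polynomial whenever $D=O(\log n)$. Under noise, part (b) rules out polynomially many rounds when $D/\log n\to\infty$.

\section{Learning Random Graphs}\label{sec:random}
The exponent in Theorem~\ref{thm:any} grows with the degree. We now determine how many informed agents remove this growth on a typical network.

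\begin{Asm}{\bf(Random neighborhoods).}\label{asm:random}
Each agent makes $d$ independent uniform draws from $\cN$, and $W_{k\ell}$ is the fraction of the draws of $k$ that equal $\ell$. The set $\cI$ and the likelihoods are fixed before the draws, and $\rho=1/d$. As $n\to\infty$, we have $d\to\infty$ and $d\le n^{1/1000}$.\qedsymb
\end{Asm}

All estimates in this section are for large $n$. Put
\begin{equation*}
L=\log_dn\ge1000,\quad p=\lfloor0.85L\rfloor,\quad q=\lfloor0.35L\rfloor .
\end{equation*}
Fix $\cI_0\subset\cI$ with $1\le|\cI_0|\le d$. Let $V_t$ be the set of agents whose distance to $\cI_0$ is $t$. Split it into cells $V_{t,o}$ according to the nearest $o\in\cI_0$, breaking ties toward the smallest label.

Call $j\in S$ \emph{exposed in $S$} if, for every $o\in\cI_0$ and every integer $t\in[L/4+2,q]$, there is an agent $k\in V_{p,o}$ with
\begin{equation}\label{eq:pivot}
\dist(j,k)=t<\dist(j',k)\quad\text{for all }j'\in S\setminus\{j\}.
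\end{equation}
Information from $o$ then reaches an exposed agent along detours of order $L$ different lengths. Each length will supply one constraint, so that one informed agent does the work of order $L$ sources.

\begin{Lem}[\bf Detours]\label{lem:detour}
Under Assumption~\ref{asm:random}, with probability $1-o(1)$, every set $S$ with $|S|\le r$ has at most $8|S|/d$ members that are not exposed in $S$.
\end{Lem}
\begin{proof}
\emph{Step 1: clean branches.} Explore breadth-first from $S$, revealing one by one the draws of all agents at depth less than $q$. This involves at most $n^{0.36}$ draws and at most $n^{0.36}$ agents. Call a draw a \emph{collision} if it lands on an agent already discovered, including a member of $S$. The probability of at least $4|S|$ collisions is at most
\begin{equation*}
(n^{0.36}\cdot n^{-0.64})^{4|S|}=n^{-1.12|S|}.
\end{equation*}
By a union bound, with probability $1-o(1)$ this happens for no nonempty $S$ with $|S|\le r$.

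Each of the $d|S|$ draws made by $S$ starts a branch of the exploration. Call a branch \emph{clean} if none of its draws, including the first, is a collision and no collision lands on one of its agents. A collision spoils at most two branches. So all but $8|S|/d$ members of $S$ have a clean branch.

A clean branch of $j$ is a full $d$-ary tree, and each of its agents $k$ at depth $t\le q$ satisfies \eqref{eq:pivot}. Indeed, a shortest walk from $S$ to $k$ uses only revealed draws. Traced back from $k$, it must follow the tree to $j$.

\emph{Step 2: large cells.} Counting paths gives $\bE|V_{\le p}|\le2d\cdot d^p$, so $|V_{\le p}|\le n^{0.9}$ with probability $1-o(1)$.

Specifying the cells up to level $t$ imposes a separate condition on the draws of each agent. An agent outside $V_{\le t}$ must miss $V_{\le t-1}$. An agent in $V_{s,o}$ with $s\ge1$ must hit $V_{s-1,o}$ and miss all lexicographically earlier cells. Members of $\cI_0$ are unconstrained. Given these cells, different agents therefore have independent draws, and the draws of agents outside $V_{\le t}$ are independent and uniform on $\cN\setminus V_{\le t-1}$.

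Such an agent joins $V_{t+1,o}$ if one of her draws hits $V_{t,o}$ and the others miss $V_t$. While $|V_{\le t}|\le n^{0.9}$, the variable $|V_{t+1,o}|$ is thus conditionally binomial with mean at least $d|V_{t,o}|/2$. By the Chernoff bound, it falls below $d|V_{t,o}|/4$ with probability at most $e^{-d|V_{t,o}|/16}$. Since $d\sum_{t\ge0}e^{-d(d/4)^t/16}=o(1)$, with probability $1-o(1)$ we have
\begin{equation}\label{eq:cells}
|V_{\le p}|\le n^{0.9},\qquad\min_{o\in\cI_0}|V_{p,o}|\ge(d/4)^p\ge n^{0.8}.
\end{equation}

\emph{Step 3: branches meet cells.} Condition on cells up to level $p$ that satisfy \eqref{eq:cells}, and let $\cO=\cN\setminus V_{\le p}$. Consider one agent. If she is required to hit a cell, condition also on the position of her first such draw. Her remaining draws are independent, and each is uniform on a set containing $\cO$. So she has more than $20$ draws outside $\cO$ with probability at most $(2dn^{-0.1})^{20}=o(1/n)$. With probability $1-o(1)$, every agent therefore has at least $d/2$ draws in $\cO$.

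For an agent $w$, let $X_0=\{w\}$, and let $X_{s+1}$ be the set of agents in $\cO\setminus X_{\le s}$ drawn by $X_s$. For $s\ge1$, given the cells and the draws of $X_{<s}$, the draws of $X_s$ are independent and uniform on $\cO\cup V_p$. The probability that $|X_s|\ge n^{0.22}$ and all these draws miss $V_{p,o}$ is at most $\exp(-n^{0.02})$. With probability $1-o(1)$, this happens for no $w$, no $o$ and no $s\le q$.

Suppose that all the good events above hold, and let $w$ be the first agent of a clean branch of $j$. For $L/4\le s\le q-2$ we have $|X_s|\ge(d/2)^s\ge n^{0.22}$. Hence the branch meets every $V_{p,o}$ at depth $s+2$, and $j$ is exposed.
\end{proof}

\begin{Thm}[\bf Critical number of informed agents]\label{thm:random}
Let Assumption~\ref{asm:random} hold, and let $m^\star=d\log d/\log n$.

(a) If $m\ge50m^\star$, then $\gamma\ge n^{-47}$ with probability $1-o(1)$. The estimator \eqref{eq:est} recovers the graph from $N=n^{101}$ rounds with probability $1-o(1)$.

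(b) Let $\sigma>0$. If any method recovers the graph from $N$ rounds with probability at least $1/2$, even knowing $\cI$, the likelihoods and the inertias, then for large $n$
\begin{equation}\label{eq:lower}
\log(nN)\ge c\sqrt{m^\star/m}\,\log n .
\end{equation}
In particular, $N$ is superpolynomial in $n$ when $m=o(m^\star)$.
\end{Thm}
\begin{proof}
(a) Take $|\cI_0|=\lceil50d/L\rceil$ and fix draws that satisfy the conclusion of Lemma~\ref{lem:detour}. Define
\begin{equation*}
f_{t,o}(v)=v^\bT P^te_o,\qquad\|v\|_*=\max_{t\le p+q,\ o\in\cI_0}|f_{t,o}(v)| .
\end{equation*}
This is a seminorm, and $\|v\|_*\le\|v\|_1$.

\emph{Step 1: a fixed vector.} Let $\alpha\in(0,1]$. Let $v$ be supported on $S$, where $j$ is exposed in $S$ and $|v_j|\ge\alpha/2$. For each pair $(t,o)$ in the definition of exposure, choose an agent $k\in V_{p,o}$ satisfying \eqref{eq:pivot}. Call her the \emph{pivot} with label $(t+p,o)$. Different labels have different pivots. There are at least $L/11$ values of $t$, so there are at least $50d/11\ge2r$ pivots. Order the labels lexicographically.

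Expand $f_{t',o'}(v)$ as a sum over walks of length $t'$ from $S$ to $o'$, allowing self-loops. The inertia $u_k$ of the pivot with label $(t+p,o)$ appears only in walks through $k$. These have length at least $t+p$, and strictly more if $o'<o$. Thus $f_{t',o'}(v)$ does not depend on $u_k$ when $(t',o')$ precedes $(t+p,o)$.

In $f_{t+p,o}(v)$, a walk through $k$ must be a shortest walk from $j$ to $k$ followed by a shortest walk from $k$ to $o$. It contains the factor $1-u_k$ exactly once, and its contribution has the sign of $v_j$. So $f_{t+p,o}(v)$ is affine in $u_k$. Whatever the other inertias, its slope has absolute value at least
\begin{equation*}
|v_j|(2d)^{-p-q}\ge\alpha n^{-1.3}/2 .
\end{equation*}
Condition on the inertias of all agents that are not pivots, and reveal those of the pivots in the order of their labels. Each has density at most $d$. For $0<\xi\le\alpha n^{-2}$ we obtain
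\begin{equation}\label{eq:smallball}
\mathbb P(\|v\|_*\le2\xi)\le(\xi n^2/\alpha)^{2r}.
\end{equation}

\emph{Step 2: a union bound.} We use a standard net argument. Set $\xi=\alpha^2n^{-7}$. Rounding a vector in $[-1,1]^S$ to a grid of mesh $\xi/r$ changes $\|v\|_*$ by at most $\xi$. There are at most $(n^2/\xi)^r$ choices of $S$, $j$ and a grid point. By \eqref{eq:smallball}, the following holds except with probability $(\xi n^6/\alpha^2)^r=n^{-r}$. Whenever $v$ is supported on a set $S$ with $|S|\le r$, $\|v\|_\infty\le1$, and $|v_j|\ge\alpha$ for some $j$ exposed in $S$, we have
\begin{equation}\label{eq:net}
\|v\|_*\ge\alpha^2n^{-7}.
\end{equation}
We use this for $\alpha=1$ and for $\alpha=n^{-8}$.

\emph{Step 3: all sparse vectors.} Let $v$ have support $S$, with $|S|\le r$ and $\|v\|_\infty=1$. Let $S'$ be the set of members not exposed in $S$. If $|v_j|\ge n^{-8}$ for some $j\notin S'$, then \eqref{eq:net} gives $\|v\|_*\ge n^{-23}$.

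Otherwise, the restriction $v'$ of $v$ to $S'$ has $\|v'\|_\infty=1$. Lemma~\ref{lem:detour} gives $|S'|\le17$. Applied again to $S'$, it shows that every member of $S'$ is exposed in $S'$, because $136/d<1$. Hence $\|v'\|_*\ge n^{-7}$, and $\|v\|_*\ge n^{-7}-rn^{-8}\ge n^{-23}$.

Since $p+q=o(\log n)$, inequality \eqref{eq:gram} now gives
\begin{equation*}
\gamma\ge\nu\delta^2(1-\delta)^{2(p+q)}n^{-46}/r\ge n^{-47}.
\end{equation*}
Apply Lemma~\ref{lem:est} with $\eta=1/n$ and $\epsilon=1/(5d)$.

(b) If $m^\star\le1$, then \eqref{eq:lower} holds for any $c\le1$. So assume that $\log n\le d\log d$. We show that the network has too few distinguishable responses to encode its graph.

\emph{Step 1: responses settle quickly.} Seginer's theorem~\cite{seginer} states that the expected spectral norm of a matrix with i.i.d.\ centered entries is at most an absolute constant times the sum of the expected largest Euclidean row norm and the expected largest Euclidean column norm.

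Let $X=dW$ count the draws. Extend the draws of each agent to an infinite sequence, and let $X'$ count an initial segment of independent Poisson$(d)$ length. The entries of $X'$ are i.i.d.\ Poisson$(d/n)$. The largest entry has mean $O(1)$, and the largest row or column sum has mean $O(d+\log n)$. A squared row or column norm of $X'$ is at most the product of these two quantities. The Cauchy--Schwarz inequality and Seginer's theorem give $\bE\|X'-\bE X'\|=O(\sqrt{d+\log n})$.

By exchangeability, $\bE[X'-\bE X'\,|\,X]=\pi_d(X-\bE X)$, where $\pi_d=\bE\min\{{\rm Poisson}(d),d\}/d\ge1/2$. Write $\Pi=\one\one^\bT/n$. Jensen's inequality yields
\begin{equation*}
\bE\|W-\Pi\|=O\big(\sqrt{(\log d)/d}\big).
\end{equation*}
Call $W$ \emph{good} if $\|W-\Pi\|\le d^{-1/3}$. This has probability $1-o(1)$.

For good $W$ we have $\|P-W\|\le3/d$, so $\|P-\Pi\|\le d^{-1/4}$. Since $P\one=\one$, for $t\ge1$,
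\begin{equation*}
P^{t+1}-P^t=(P-I)\big[(I-\Pi)(P-\Pi)\big]^t ,
\end{equation*}
which has norm at most $2d^{-t/4}$. With $t_1=\lceil16\log_d(nN)\rceil$, it follows that $\|P^t-P^{t_1}\|\le4(nN)^{-4}$ for all $t\ge t_1$.

\emph{Step 2: counting.} Fix the inertias. Group the good matrices into classes by rounding the entries of $P^te_o$, for $o\in\cI$ and $1\le t\le t_1$, down to multiples of $(nN)^{-4}$. The number $\mathcal K$ of classes satisfies
\begin{equation}\label{eq:classes}
\log\mathcal K\le5nmt_1\log(nN)\le85\,nm\,\frac{\log^2(nN)}{\log d}.
\end{equation}
Within a class, the vectors $P^te_o$ agree entrywise up to $9(nN)^{-4}$ for all $t$. By \eqref{eq:series}, the same signals then produce belief ratios that agree up to $9mb(nN)^{-4}$. As in Theorem~\ref{thm:any}(b), the observation laws within a class are at total variation distance $o(1)$, uniformly.

Let $\mathbb Q_1,\dots,\mathbb Q_{\mathcal K}$ be the observation laws of class representatives, and let $\widehat{\mathcal G}$ be the output of the method. Every graph $\mathcal G$ has prior probability at most $((d+1)/n)^{nd}\le n^{-nd/2}$. The probability of success is therefore at most
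\begin{equation*}
o(1)+\sum_{j\le\mathcal K}\sum_{\mathcal G}\mathbb P(\mathcal G)\,\mathbb Q_j(\widehat{\mathcal G}=\mathcal G)\le o(1)+\mathcal K\,n^{-nd/2}.
\end{equation*}
This estimate and \eqref{eq:classes} are uniform in the inertias. Success with probability $1/2$ thus forces $m\log^2(nN)\ge c\,d\log d\,\log n$, which is \eqref{eq:lower}.
\end{proof}

In this random model with noisy observations, one informed agent makes the graph learnable from polynomially many rounds if $d\le\log n/(50\log\log n)$. One is not enough if $d$ is of larger order than $\log n/\log\log n$. For $d\approx\log n$, the critical number is of order $\log\log n$. The exponents in part (a) have not been optimized, and what matters is that they do not depend on $d$.

\section{Conclusions}
This paper examined graph learning when most agents have no private information. With slightly perturbed self-weights, one informed agent reveals any strongly connected network of logarithmic diameter whose link weights are bounded below, from polynomially many rounds and in polynomial time. For the random networks of Assumption~\ref{asm:random} observed in noise, the critical number of informed agents is of order $d\log d/\log n$.

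Three questions remain open. The search in \eqref{eq:est} is not polynomial when $d$ grows, and we do not know whether an efficient algorithm reaches the threshold. The exponents in our upper bounds are too large to predict practical sample sizes, and their true values are unknown. Finally, the randomness of the graph may be enough to make the perturbation of the self-weights unnecessary in Theorem~\ref{thm:random}.

\end{document}
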